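\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of Two Equilibrium Theorems for Network-Constrained Markets with a System Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Cournot producers selling on several markets, between which a system operator moves the good over lines of finite capacity. Como, Fagnani, Massai, and Vanelli proved that this game has a pure Nash equilibrium when its data are continuous, costs are convex and increasing, inverse demands are concave, decreasing, and reach zero, and welfare is concave in consumption. For affine inverse demands and Walrasian welfare, they also proved that the game has an exact potential whose maximizers are precisely the equilibria, and that the equilibrium is essentially unique.

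We give shorter proofs of both theorems, with no added hypothesis. They rest on one upper bound for a producer's gain from deviating, obtained by valuing the change in output at the current price. The bound is concave by inspection, and existence follows from Brouwer's theorem. In the affine Walrasian case, a single identity involving the same bound yields the potential, the characterization of equilibria, and uniqueness. Neither proof uses derivatives, subgradients, or set-valued maps.
\end{abstract}

\begin{IEEEkeywords}
Cournot competition, network systems, Nash equilibrium, potential games.
\end{IEEEkeywords}

\section{Introduction}
In electricity markets, prices depend both on what producers sell at each location and on how a system operator (SO) routes the output through the grid. Networked Cournot competition \cite{abolhassani} describes the first effect, and Cai, Bose, and Wierman \cite{cai} account for the second by treating the operator as a player. Como, Fagnani, Massai, and Vanelli \cite{como} extend the latter model to producers active on several markets, with nonlinear demand and possibly nonsmooth costs.

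Their main equilibrium results are two theorems. The first \cite[Theorem~1]{como} gives existence under the continuity, monotonicity, and concavity conditions of Assumption~\ref{ass} below. Its proof combines a lemma on dominated actions, a lemma on concavity of profits, and the Debreu--Fan--Glicksberg theorem \cite[Theorem~1.2]{ft}. The second \cite[Theorem~2]{como} gives an exact potential and essential uniqueness for affine demand and Walrasian welfare. Its proof verifies the potential, uses subdifferential calculus to show that equilibria maximize it, and concludes by strict concavity.

This note derives both theorems from one observation. A producer who sells $x$ at price $p$, and then sells $x+d$ at the resulting price $\tilde p$, changes its revenue by
\begin{equation}\label{idea}
(x+d)\tilde p-xp=pd+x(\tilde p-p)+d(\tilde p-p)\,.
\end{equation}
The last term is nonpositive when the inverse demand is decreasing. The first two terms are concave in $d$ when the inverse demand is concave. We discard the last term and work with what is left.

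For existence, this removes the need to prove that profits are concave. The only result we quote is Brouwer's fixed point theorem, which the existence theorem itself implies (Remark~\ref{rem:brouwer}). In the affine Walrasian case, the three stages of the original proof become one identity. We also include a brief proof of the link saturation theorem \cite[Theorem~3]{como}; there we only merge the two cases of the original argument.

\subsubsection*{Related work}
The usual route to existence in this literature is to check concavity of profits and quote a general equilibrium theorem. For smooth data, \cite{cai} and, more recently, \cite{hm} compute a second derivative and invoke Rosen \cite{rosen}. Our fixed point step also uses known tools. Summing the players' gains is due to Nikaid\^o and Isoda \cite{ni}. Subtracting a quadratic penalty so that Brouwer's theorem applies is Geanakoplos' device \cite{geanakoplos}, and Lemma~\ref{lem} is the standard fact behind it. We cap production as in \cite[Lemma~1]{como}, and prove what we need of that lemma.

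Potentials for Cournot games with affine demand appear in \cite{ms,abolhassani,cai}; the one below is taken from \cite{como}. Neyman \cite{neyman} showed that equilibria maximize a smooth concave potential. For nonsmooth costs, the shortest earlier route we know is Tseng's result \cite[Lemma~3.1]{tseng} on coordinatewise minima of a smooth function plus a separable one. It could replace the subgradients in \cite{como} by directional derivatives, but the potential property and strict concavity would still need their own verifications. For affine demand, the inequalities \eqref{vi} below are a form of the mixed variational inequality familiar from Cournot models; see, e.g., \cite{qm}.

Our contribution is the use of the bound from \eqref{idea} in place of the true gain, for nonlinear and nonsmooth demand, together with the identity \eqref{master} that links this bound to the potential.

\subsubsection*{Structure of the paper and notation}
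Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the two equilibrium theorems, Section~\ref{sec:sat} treats link saturation, and Section~\ref{sec:end} concludes. A prime denotes transposition and $|\cdot|$ the Euclidean norm. Inequalities between vectors and the minimum $\wedge$ are entrywise, and $\mathbf 1$ is the all-one vector.

\section{Model and problem statement}\label{sec:model}

\subsection{Market network}
There are producers $\mc N=\{1,\dots,n\}$, markets $\mc M=\{1,\dots,m\}$, and links $\mc L=\{1,\dots,l\}$. A \emph{market network} is a tuple $(A,B,c^-,c^+,H)$. The matrix $A\in\{0,1\}^{n\times m}$ has $A_{ij}=1$ when producer $i$ has access to market $j$. Column $k$ of the incidence matrix $B\in\R^{m\times l}$ has a $1$ at the head of link $k$, a $-1$ at its tail, and zeros elsewhere. The vectors $c^-,c^+\in\R_+^l$ are the capacities in the two directions. The matrix $H\in\R^{l\times l}$ turns a decision $y$ of the SO into a physical flow $f=Hy$, and satisfies $BH=B$.

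\subsection{Producers and system operator}
Producer $i$ chooses $x_i\in\mc A_i$ and the SO chooses $y\in\mc Y$, where
\begin{align*}
\mc A_i&=\{v\in\R_+^m:\ v_j=0\text{ if }A_{ij}=0\}\,,\\
\mc Y&=\{y\in\R^l:\ -c^-\le Hy\le c^+\}\,.
\end{align*}
Write $x=(x_1,\dots,x_n)\in\mc X=\prod_{i\in\mc N}\mc A_i$. The consumption vector is $z=By+\sum_{i\in\mc N}x_i$.

Producer $i$ has a cost function $\Psi_i:\R_+^m\to\R_+$. Market $j$ has an inverse demand function $\Phi_j:\R\to\R$, and $\Phi(z)=(\Phi_j(z_j))_{j\in\mc M}$ is the price vector. The SO has a welfare function $\omega:\R_+^{n\times m}\times\R^m\to\R$, called \emph{Walrasian} if
\begin{equation}\label{walras}
\omega(x,z)=\sum_{j\in\mc M}\int_0^{z_j}\Phi_j(t)\,\mathrm dt-\sum_{i\in\mc N}\Psi_i(x_i)\,.
\end{equation}

\subsection{Network Cournot games with a system operator}
\begin{definition}
The \emph{network Cournot game with a SO} (NCGSO) has the action sets above and the utilities
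\[
u_0=\omega(x,z)\,,\qquad u_i=x_i'\Phi(z)-\Psi_i(x_i)\,,\quad i\in\mc N\,,
\]
where player $0$ is the SO. A \emph{Nash equilibrium} is a pair $(x,y)\in\mc X\times\mc Y$ at which no player can raise its utility by changing only its own action.
\end{definition}

Utilities involve $y$ only through $By$. As in \cite{como}, we may therefore let the SO choose $By$ in $\mc A_0=B\mc Y$. This set is nonempty, convex, and compact: since $BH=B$, it is the image under $B$ of $H\mc Y=\{f\in\operatorname{Im}H:-c^-\le f\le c^+\}$. We write configurations as
\[
w=(w_0,\dots,w_n)=(By,x_1,\dots,x_n)\in\mc W=\mc A_0\times\mc X\,,
\]
so that $z=w_0+\dots+w_n$. For $w_i+d_i\in\mc A_i$, let
\[
D_i(w,d_i)=u_i(w_i+d_i,w_{-i})-u_i(w)
\]
be the gain of player $i$ from moving by $d_i$ while the others stay put. Equilibria are the configurations at which all such gains are nonpositive.

\section{Existence of equilibria and potential}\label{sec:main}
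The hypotheses are those of \cite{como}.

\begin{assumption}\label{ass}
(i) Each $\Psi_i$ is continuous, strictly increasing, and convex, with $\Psi_i(0)=0$.
(ii) Each $\Phi_j$ is continuous, strictly decreasing, and concave, and vanishes at some $\bar z_j>0$.
(iii) The function $\omega$ is continuous, and concave in $z$.
\end{assumption}

Given $w\in\mc W$, put $p=\Phi(z)$. Set $g_0=D_0$ and, for $i\in\mc N$,
\begin{equation}\label{g}
\begin{split}
g_i(w,d_i)={}&p'd_i+x_i'\big(\Phi(z+d_i)-p\big)\\
&-\Psi_i(x_i+d_i)+\Psi_i(x_i)\,.
\end{split}
\end{equation}
Under Assumption~\ref{ass}, every $g_i$ is continuous, vanishes at $d_i=0$, and is concave in $d_i$; in \eqref{g}, concavity holds term by term because $x_i\ge0$. Summing \eqref{idea} over the markets and using that each $\Phi_j$ decreases, we get
\begin{equation}\label{bound}
D_i=g_i+d_i'\big(\Phi(z+d_i)-p\big)\le g_i\,,\qquad i\in\mc N\,.
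\end{equation}

\subsection{Existence of Nash equilibria}
Both proofs use the following fact.

\begin{lemma}\label{lem}
Let $h$ be concave on a convex set $\mc D$ containing $0$, with $h(0)=0$. If $h(d)\le\|d\|^2$ on $\mc D$ for some norm, then $h\le0$ on $\mc D$.
\end{lemma}
\begin{proof}
For $0<t\le1$ we have $t\,h(d)\le h(td)\le t^2\|d\|^2$. Divide by $t$ and let $t\to0$.
\end{proof}

Recall Brouwer's theorem: a continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

\begin{theorem}[{\cite[Theorem~1]{como}}]\label{thm:exist}
Every NCGSO satisfying Assumption~\ref{ass} has a Nash equilibrium.
\end{theorem}
\begin{proof}
Choose $M>0$ with $M+r_j\ge\bar z_j$ for all $r\in\mc A_0$ and $j\in\mc M$. Let $\mc K$ be the nonempty compact convex set of all $w\in\mc W$ whose production quantities $x_{ij}$ are at most $M$. The function
\[
F(w,v)=\sum_{i=0}^n g_i(w,v_i-w_i)-|v-w|^2
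\]
is continuous on $\mc K\times\mc K$ and strictly concave in $v$. Hence $F(w,\cdot)$ has a unique maximizer $T(w)$ in $\mc K$. The graph of $T$ is closed by continuity of $F$, and $\mc K$ is compact, so $T$ is continuous. By Brouwer's theorem, $T(w)=w$ for some $w$.

For this $w$ we have $F(w,\cdot)\le F(w,w)=0$, that is, $\sum_i g_i(w,d_i)\le|d|^2$ whenever $w+d\in\mc K$. Lemma~\ref{lem} improves this to $\sum_i g_i(w,d_i)\le0$. Taking $d$ with a single nonzero block gives $D_i\le g_i\le0$, so no player gains by a deviation within $\mc K$.

Nor can a producer gain by exceeding $M$. Any quantity above $M$ pushes consumption in its market $j$ beyond $\bar z_j$, and so sells at a negative price. Replacing all such quantities by $0$ raises revenue, lowers cost, and gives a deviation within $\mc K$.
\end{proof}

\begin{remark}\label{rem:brouwer}
Theorem~\ref{thm:exist} implies Brouwer's theorem for cubes, so a tool of this strength is needed in any proof. To see this, we adapt the known trick of letting one player imitate another; cf.\ \cite{mt,ks}. Let $\varphi:[0,1]^l\to[0,1]^l$ be continuous. Take $l+1$ markets, with link $j$ running from market $j$ to market $l+1$, and let $H=I$, $c^-=0$, $c^+=\mathbf 1$. A single producer sells $\xi\in\R_+^l$ on the first $l$ markets, at a cost equal to its total output. Put $\Phi_j(t)=1-t$ and
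\[
\omega=-\sum_{j=1}^l\big(\xi_j-z_j-\varphi_j(2\xi\wedge\mathbf 1)\big)^2\,.
\]
Assumption~\ref{ass} holds, and $z_j=\xi_j-y_j$ for $j\le l$. The utilities are thus $u_1=\xi'(y-\xi)$ and $u_0=-|y-\varphi(2\xi\wedge\mathbf 1)|^2$. At an equilibrium, $\xi=y/2$ and $y=\varphi(y)$.
\end{remark}

\subsection{Potential game and unique Nash equilibrium}
\begin{definition}[\cite{ms}]
A function $P$ on $\mc X\times\mc Y$ is an \emph{exact potential} if every unilateral deviation changes $P$ by the same amount as the utility of the deviating player.
\end{definition}

For positive $\beta_1,\dots,\beta_m$, write $\langle a,b\rangle=\sum_j\beta_ja_jb_j$ and $\|a\|^2=\langle a,a\rangle$.

\begin{theorem}[{\cite[Theorem~2]{como}}]\label{thm:pot}
Suppose that the costs of a NCGSO satisfy Assumption~\ref{ass}(i), that $\Phi_j(t)=\alpha_j-\beta_jt$ with $\beta_j>0$ for all $j\in\mc M$, and that the welfare is Walrasian. Then
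\begin{equation}\label{P}
P=\omega(x,z)-\frac12\sum_{i\in\mc N}\|x_i\|^2
\end{equation}
is an exact potential, the Nash equilibria are exactly the maximizers of $P$ on $\mc X\times\mc Y$, and all of them have the same $x$ and the same $By$.
\end{theorem}
\begin{proof}
Regard $P$ as a function on $\mc W$. Let $w,w+d\in\mc W$ and $s=d_0+\dots+d_n$. For affine demand, \eqref{g} is the concave function
\[
g_i=p'd_i-\langle x_i,d_i\rangle-\Psi_i(x_i+d_i)+\Psi_i(x_i)\,.
\]
Passing from $w$ to $w+d$ changes the sum of the integrals in \eqref{walras} by $p's-\frac12\|s\|^2$, and changes $\frac12\|x_i\|^2$ by $\langle x_i,d_i\rangle+\frac12\|d_i\|^2$. Therefore
\begin{equation}\label{master}
\begin{split}
P(w+d)-P(w)={}&p'd_0+\sum_{i\in\mc N}g_i(w,d_i)\\
&-\frac12\sum_{i\in\mc N}\|d_i\|^2-\frac12\|s\|^2\,.
\end{split}
\end{equation}
If only the SO moves, the right side is $p'd_0-\frac12\|d_0\|^2=D_0$. If only producer $i$ moves, it is $g_i-\|d_i\|^2$, which equals $D_i$ by the identity in \eqref{bound}. So $P$ is an exact potential, and its maximizers are equilibria.

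Conversely, let $w$ be an equilibrium. Then $p'd_0\le\frac12\|d_0\|^2$ and $g_i\le\|d_i\|^2$ for all feasible moves. Lemma~\ref{lem}, applied on each set $\mc A_i-w_i$, gives
\begin{equation}\label{vi}
p'd_0\le0\,,\qquad g_i(w,d_i)\le0\,,\quad i\in\mc N\,.
\end{equation}
Every term on the right of \eqref{master} is now nonpositive, and the two quadratic terms both vanish only if $d=0$. Hence $w=(By,x)$ is the unique maximizer of $P$ on $\mc W$.
\end{proof}

\begin{remark}
In \cite{como}, the potential property is stated for all $x\in\R_+^{n\times m}$, with $x_{ij}$ multiplied by $A_{ij}$ everywhere except inside the costs. Entries with $A_{ij}=0$ then affect only the cost terms. These contribute the same difference to the change in $P$ and to the deviator's gain, so the computation above covers that version too.
\end{remark}

\begin{remark}
The proof also gives a quantitative form of uniqueness. Under the hypotheses of Theorem~\ref{thm:pot}, if $w^*$ is an equilibrium, then \eqref{master} and \eqref{vi} show that every $w\in\mc W$ satisfies
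\[
P(w^*)-P(w)\ge\frac12\sum_{i\in\mc N}\|x_i-x_i^*\|^2+\frac12\|z-z^*\|^2\,.
\]
\end{remark}

\section{Price differences and link saturation}\label{sec:sat}
The last result concerns the SO alone and does not depend on Section~\ref{sec:main}. We make explicit the continuity of the inverse demands, which is used in \cite{como} to differentiate \eqref{walras}.

\begin{theorem}[{\cite[Theorem~3]{como}}]
Suppose that a NCGSO has continuous inverse demands and Walrasian welfare. Let $y$ be a best response of the SO to $x\in\mc X$, and put $f=Hy$ and $\Delta=B'\Phi(z)$. If $\Delta_k\ne0$ for a link $k$, then some link $j$ satisfies either $H_{jk}\Delta_k>0$ and $f_j=c_j^+$, or $H_{jk}\Delta_k<0$ and $f_j=-c_j^-$.
\end{theorem}
\begin{proof}
Add $t\Delta_k$ to $y_k$. The flow on link $j$ becomes $f_j+tH_{jk}\Delta_k$. If no link were as claimed, this move would be feasible for all small $t>0$. Since $\nabla_z\omega=\Phi(z)$, the derivative of the welfare at $t=0$ is $\Delta_k^2>0$. This contradicts the optimality of $y$.
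\end{proof}

The same proof applies to any welfare function differentiable in $z$, with $\nabla_z\omega$ in place of $\Phi(z)$.

\section{Conclusion}\label{sec:end}
We have reproved the existence theorem and the potential and uniqueness theorem of \cite{como} under their original hypotheses, by dropping one nonpositive term from each producer's gain. The network enters these two proofs only through the fact that $\mc A_0$ is nonempty, compact, and convex. They therefore apply unchanged to any other transport constraints with that property.

\end{document}
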